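# Contact Monotonicity and the Exact Well-Posedness Threshold for Mean Field Type Control Problems with Quadratic Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies mean field type control problems on $\mathbb R^n$ with control cost $\frac\lambda2|v|^2$ and local noise $\sigma\,dw$. The running and terminal costs are smooth and grow at most quadratically, and their concavity at large distances is dominated by the control cost. We find the exact threshold $\lambda^*$ above which the problem is well-posed at every noise level and after the addition of any convex private cost. The threshold is defined by *contact monotonicity*: displacement monotonicity in which the Hessian of an agent's cost is counted only where that cost touches its convex envelope. Lasry–Lions and displacement monotonicity each imply this condition, and it also holds for costs having neither property.

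If $\lambda>\lambda^*$, then for every $\sigma>0$ the optimal control is unique, and the Bellman and master equations have classical solutions on the whole horizon. The result for the master equation also covers non-potential games. If $\lambda<\lambda^*$, then for every small $\sigma$ some convex path-dependent private cost produces two optimal laws. When the interaction is only terminal, a convex terminal cost with one additional state variable already destroys the differentiability of the value function. The main tool is a Brascamp–Lieb inequality for nonconvex potentials.

## 1 Introduction

### 1.1 Background and Our Approach

The value function of a mean field type control problem solves a Bellman equation on the space of probability measures, and its derivative solves the master equation. Classical solutions exist for short times and may break down on long horizons. Two conditions are known to prevent this for broad classes of Hamiltonians.

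The first is the monotonicity of Lasry and Lions [23], which for control problems means convexity along linear interpolations of measures; see Cardaliaguet, Delarue, Lasry and Lions [9], Chassagneux, Crisan and Delarue [12], and Carmona and Delarue [10]. The second is displacement monotonicity, which means convexity along linear interpolations of random variables; see Ahuja [1], Gangbo and Mészáros [16], Gangbo, Mészáros, Mou and Zhang [17], and Bansil, Mészáros and Mou [3]. Neither condition implies the other.

Bensoussan, Tai and Yam [6], building on Bensoussan, Graber and Yam [4], treat the second case by minimising over a Hilbert space of controls. Suppose that the Lagrangian is $\lambda$-convex in the control, and that the running and terminal costs have semiconvexity constants $c',c_T'\ge0$. Their problem is strictly convex when

$$\lambda>\lambda_0:=\tfrac12c'T^2+c_T'T. \tag{1.1}$$

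They solve the Bellman equation under (1.1), and the master equation under a stronger inequality of the same kind. They also compare their hypotheses with both monotonicity conditions, and observe that their method calls for convexity on arbitrary horizons. Condition (1.1) does not involve the noise. It is not necessary, since Lasry–Lions monotone costs can be far from convex. This article asks what the correct noise-independent threshold for $\lambda$ is.

Several other sufficient conditions are known. Mou and Zhang introduced anti-monotonicity [25] and displacement semi-monotonicity [26], which require a suitable Hamiltonian, and Bansil and Mészáros [2] obtained further cases by canonical transformations. Bensoussan, Huang, Tang and Yam [5] studied a quasi-monotonicity condition. Graber and Mészáros [18, 19] found conditions for deterministic games with terminal interaction which are in dichotomy with both classical ones. Cirant and Porretta [13] and Cecchin, Conforti, Durmus and Eichinger [11] allow a failure of monotonicity that is small relative to the noise. We are not aware of an earlier noise-independent condition that contains both classical ones on every horizon and is shown to be necessary.

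Our condition is simplest for a terminal coupling $g(x,m)$. Let $K_m$ be the set where $g(\cdot,m)$ equals its convex envelope. We require, for all $m$ and all $z\in L^2(m;\mathbb R^n)$,

$$\int_{K_m}D_x^2g(x,m)z(x)\cdot z(x)\,dm(x)+\iint z(x)\cdot D_xD_y\frac{dg}{d\nu}(x,m)(y)\,z(y)\,dm(x)\,dm(y)\ge0. \tag{1.2}$$

The first term is always nonnegative, so Lasry–Lions monotonicity implies (1.2). Under displacement monotonicity $K_m=\mathbb R^n$, and (1.2) is that condition itself. With a running cost we impose the same inequality on path space, adding a kinetic energy of weight $\alpha$. The least admissible $\alpha\geq0$ is called $\lambda^*$.

We work with the Lagrangian $\frac\lambda2|v|^2$, the noise $\sigma\,dw$ and the assumptions of Section 3.2. These require (1.1) only for the behaviour of the costs at large distances, so smooth Lipschitz perturbations of any size are allowed. We prove the following.

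1. If $\lambda>\lambda^*$, the problem is well-posed for every $\sigma>0$ and every convex private cost (Theorem 4.4). The Bellman and master equations have classical solutions (Theorem 5.1).
2. If $\lambda<\lambda^*$, uniqueness of the optimal law fails at every small noise level for some convex private cost (Theorem 6.2). For terminal interactions, the value function of a Markovian problem in $\mathbb R^{n+1}$ is not differentiable (Theorem 6.3).
3. The pairs of couplings with $\lambda^*=0$ form three explicit classes (Proposition 3.4). Two are the classical ones, and the third is new.

The condition has a simple interpretation. An agent at a contact point resists a displacement through the Hessian of his cost. At any other point, a convex private cost can make him indifferent between that point and a distant one, and two such agents can move mass at no cost. This gives necessity.

For sufficiency, we show that noise never makes agents more responsive than this. The proof combines the inequality of Brascamp and Lieb [7] with a comparison in the style of Holley and Stroock [20], applied to the convex envelope.

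Several other ideas are borrowed. The use of Gibbs measures and log-concavity in mean field control appears in Lacker, Mukherjee and Yeung [22] and Jackson and Lacker [21]. The passage from linear stability to regularity is in the spirit of Briani and Cardaliaguet [8] and Cardaliaguet and Souganidis [27]. The converse uses the classical Bunt–Motzkin principle that uniqueness under all linear perturbations forces convexity; see [18] for a related statement about a single agent.

Unlike [6], we do not treat general Lagrangians or degenerate noise, and we have no common noise. The converse is proved for control problems only, and it uses the freedom to add private costs. The case $\lambda=\lambda^*$ is not decided.

### 1.2 Organisation of the Article

Section 2 contains the notation and the variance inequality. Section 3 formulates the problem and the monotonicity condition. Section 4 proves uniqueness and stability of the equilibrium, and Section 5 solves the Bellman and master equations. Section 6 proves necessity. The remaining proofs are collected in the Appendix.

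## 2 Calculus on Path Space

### 2.1 Measures, Paths and Entropy

We write $\mathcal L(X)$ for the law of $X$, $W_p$ for the Wasserstein distance on $\mathcal P_p$, and $M_p(m)=\int|x|^pdm$. The linear functional derivative is denoted by $\frac{d}{d\nu}$, as in [6]. Let $\mathcal X$ be the Banach space of $\varphi\in C^2(\mathbb R^n)$ with $\varphi(0)=0$ and $\|\varphi\|_{\mathcal X}=\|D\varphi\|_\infty+\|D^2\varphi\|_\infty<\infty$.

Fix $T,\lambda,\sigma>0$ and put $\beta=1/(\lambda\sigma^2)$. Let $\Omega=C([0,T];\mathbb R^n)$ with the supremum norm $\|\cdot\|$, and let $P_s$ be the time-$s$ marginal of a law $P$ on $\Omega$. For $t\in[0,T]$, let $\mathcal H_t$ be the Hilbert space of $H^1$ paths vanishing on $[0,t]$, with $|\zeta|_{\mathcal H}^2=\int|\dot\zeta|^2ds$. Then $|\zeta_s|^2\le s|\zeta|_{\mathcal H}^2$. The gradient and Hessian along $\mathcal H_t$ are written $\nabla$ and $\nabla^2$.

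To treat running and terminal terms together, add an index $*$ to $[0,T]$, put $\omega_*=\omega_T$, and set $\ell_t=\mathbf 1_{[t,T]}ds+\delta_*$.

Let $w$ be a Brownian motion. Let $\mathbb W_{t,x}$ be the law of $X^{t,x}_s=x+\sigma(w_{s\vee t}-w_t)$, and $\mathbb W_{t,\mu}=\int\mathbb W_{t,x}\,d\mu(x)$. We use two facts due to Föllmer [15]; see also [24]. If $X$ is constant on $[0,t]$, $X_t\sim\mu$ and $dX=v\,ds+\sigma\,dw$ afterwards, then

$$\beta^{-1}\operatorname{Ent}(\mathcal L(X)\,|\,\mathbb W_{t,\mu})\le\frac\lambda2\,\mathbb E\int_t^T|v_s|^2ds. \tag{2.1}$$

Conversely, every law with $P_t=\mu$ and finite entropy has such a representation, on some filtered space, with equality in (2.1).

A *private cost* is a continuous function $\mathfrak h:\Omega\to\mathbb R$ of at most linear growth which, on each fibre $\{\omega_0=x\}$, is convex and Lipschitz with a constant independent of $x$. It may therefore depend on the agent's initial position, which serves as a label.

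### 2.2 A Brascamp–Lieb Inequality on the Contact Set

The *contact set* of $W\in C^2(\mathbb R^N)$ is

$$K(W)=\{x:\ W(y)\ge W(x)+DW(x)\cdot(y-x)\ \text{ for all }y\}.$$

It is closed, and $D^2W\ge0$ on it.

**Lemma 2.1.** *Let $a,\varepsilon>0$ and $L\ge0$. Suppose that $W\in C^2(\mathbb R^N)$ satisfies*

$$W(y)\ge W(x)+DW(x)\cdot(y-x)+\tfrac a2|y-x|^2-L|y-x|\quad\text{for all }x,y,$$

*and that $R-\frac\varepsilon2|\cdot|^2$ is finite and convex. Let $\pi$ be the probability measure proportional to $e^{-\beta(W+R)}dx$, and put $\delta=\varepsilon e^{-\beta L^2/(2a)}$. If $\Psi\in C^1$ and $\Psi,D\Psi$ grow polynomially, then*

$$\beta\operatorname{Var}_\pi\Psi\le\int\big(\mathbf 1_{K(W)}D^2W+\delta I\big)^{-1}D\Psi\cdot D\Psi\,d\pi .$$

*Proof.* Let $\overline W$ be the convex envelope of $W$, and write $K=K(W)$. By hypothesis, every tangent plane of $W$ lowered by $L^2/(2a)$ lies below $W$. Hence $0\le W-\overline W\le L^2/(2a)$. Also $W=\overline W$ on $K$.

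By Alexandrov's theorem [14], $\overline W$ has a second-order expansion almost everywhere. At such a point which is also a density point of $K$, the expansion of $W-\overline W$ vanishes. Thus $D^2\overline W=D^2W$ a.e. on $K$.

Put $p=e^{-\beta(W+R)}$ and $\bar p=e^{-\beta(\overline W+R)}$. For a smooth uniformly convex potential $\mathsf V$, the Brascamp–Lieb inequality [7] bounds the variance of $\Psi$ under $e^{-\mathsf V}$ by the mean of $(D^2\mathsf V)^{-1}D\Psi\cdot D\Psi$. Apply it to even mollifications of $\beta(\overline W+R)$. These lie above $\beta(\overline W+R)$, and the Hessians of the mollifications of $\overline W$ converge a.e. to $D^2\overline W$. Dominated convergence and $p\le\bar p$ give

$$\beta\inf_c\int(\Psi-c)^2p\,dx\le\beta\inf_c\int(\Psi-c)^2\bar p\,dx\le\int(D^2\overline W+\varepsilon I)^{-1}D\Psi\cdot D\Psi\;\bar p\,dx.$$

On $K$ we have $\bar p=p$ and $D^2\overline W=D^2W$ a.e. Off $K$, the last integrand is at most $\delta^{-1}|D\Psi|^2p$. Divide by $\int p\,dx$. ∎

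For $\mathcal E\in C^2(\Omega)$ and $\alpha\ge0$, define

$$K^\alpha(\mathcal E)=\Big\{\omega:\ \mathcal E(\omega+\zeta)+\tfrac\alpha2|\zeta|_{\mathcal H}^2\ge\mathcal E(\omega)+\langle\nabla\mathcal E(\omega),\zeta\rangle\ \text{ for all }\zeta\in\mathcal H_t\Big\},$$

$$Q^\alpha(\mathcal E)=\mathbf 1_{K^\alpha(\mathcal E)}\big(\alpha I+\nabla^2\mathcal E\big).$$

The operator $Q^\alpha(\mathcal E)(\omega)$ is nonnegative and nondecreasing in $\alpha$.

Let $c_s'=c'$ for $s\in[0,T]$ and $c_*'=c_T'$. Consider $\mathcal E(\omega)=\int\psi_s(\omega_s)\,\ell_t(ds)$. We assume that the $\psi_s$ are $C^2$, are continuous in $s\in[0,T]$ together with their derivatives, have uniformly bounded Hessians, and satisfy

$$\psi_s(y)\ge\psi_s(x)+D\psi_s(x)\cdot(y-x)-\tfrac{c_s'}2|y-x|^2-L|y-x|. \tag{2.2}$$

**Proposition 2.2 (Variance Inequality on Path Space).** *Let $\lambda_0<\lambda_1<\lambda$, let $\mathfrak h$ be a private cost, and let $P^x$ be the probability measure proportional to $e^{-\beta(\mathcal E+\mathfrak h)}\mathbb W_{t,x}$. There is $\delta>0$, depending only on $\lambda_0,\lambda_1,\lambda,\sigma,T,L$, such that*

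$$\beta\operatorname{Var}^x\Psi\le\mathbb E^x\big\langle(Q^{\lambda_1}(\mathcal E)+\delta I)^{-1}\nabla\Psi,\nabla\Psi\big\rangle \tag{2.3}$$

*for every $\Psi\in C^1(\Omega)$ which grows polynomially together with its derivative.*

The proof is in Section 7.1. Since $Q^{\lambda_1}\ge0$, (2.3) includes a Poincaré inequality that is uniform in $t$ and $x$.

## 3 Formulation of the Problem and Contact Monotonicity

### 3.1 Problem Formulation

Given $(t,\mu)\in[0,T]\times\mathcal P_2(\mathbb R^n)$, the state follows $dX_s=v_s\,ds+\sigma\,dw_s$ with $X_t\sim\mu$. The control $v$ is progressively measurable and square integrable. We put

$$\mathcal F(P)=\int_t^TF(P_s)\,ds+G(P_T),\qquad V(t,\mu)=\inf_v\Big\{\frac\lambda2\,\mathbb E\int_t^T|v_s|^2ds+\mathcal F(\mathcal L(X))\Big\}.$$

Ordinary running and terminal potentials are included in $F$ and $G$. For a private cost $\mathfrak h$, an *optimal law* is a minimiser, among laws with $P_t=\mu$, of

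$$\mathcal J(P)=\beta^{-1}\operatorname{Ent}(P\,|\,\mathbb W_{t,\mu})+\mathcal F(P)+\int\mathfrak h\,dP.$$

The couplings are $f=\frac{dF}{d\nu}$ and $g=\frac{dG}{d\nu}$. We also allow couplings $f(x,m)$ and $g(x,m)$ that are not derivatives, which gives a mean field game. Write $k_s=f$ for $s\in[0,T]$ and $k_*=g$. The cost of an agent facing the law $P$ is

$$\mathcal E_P(\omega)=\int k_s(\omega_s,P_s)\,\ell_t(ds).$$

A law $P\in\mathcal P_2(\Omega)$ is an *equilibrium* if $P=\int P^xd\mu(x)$, where $P^x$ is proportional to $e^{-\beta(\mathcal E_P+\mathfrak h)}\mathbb W_{t,x}$. By the Gibbs variational principle, this means that $P$ is the best response to its own marginals.

### 3.2 Assumptions

Let $c>0$ and $c',c_T'\ge0$. Conditions A(i) and A(ii) are assumed throughout. Condition A(iii) is assumed whenever the control problem is discussed.

**A(i)** Each $k\in\{f,g\}$ is normalised by $k(0,m)=0$ and is $C^2$ in $x$, with $D_x^2k$ bounded and continuous. It has a linear functional derivative $k'(x,m,y)$, normalised by $k'(x,m,0)=0$. For $a,b\in\{1,2\}$, the derivatives $D_x^aD_y^bk'$ are bounded and Lipschitz in $(x,m,y)$, with $W_1$ as the distance between measures.

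**A(ii)** For every $m$, the functions $\psi_s=k_s(\cdot,m)$ satisfy (2.2) with $L=c$. Moreover, $\lambda>\lambda_0=\frac12c'T^2+c_T'T$.

**A(iii)** We have $f=\frac{dF}{d\nu}$ and $g=\frac{dG}{d\nu}$, with $F\ge-\frac{c'}2M_2-c(1+M_1)$ and $G\ge-\frac{c_T'}2M_2-c(1+M_1)$.

The inequalities in A(ii) and A(iii) hold for displacement semiconvex costs with constants $c',c_T'$, as in [6]. They continue to hold, with a larger $c$, after adding any functional whose coupling has bounded gradient. In particular, smooth Lipschitz couplings are covered with $\lambda_0=0$.

For $\Delta=m'-m$, Assumption A(i) gives

$$\begin{aligned}\|k(\cdot,m')-k(\cdot,m)\|_{\mathcal X}&\le CW_1(m,m'),\\ \Big\|k(\cdot,m')-k(\cdot,m)-\int k'(\cdot,m,y)\,d\Delta(y)\Big\|_{\mathcal X}&\le CW_1(m,m')^2.\end{aligned} \tag{3.1}$$

In the control case we also have

$$F(m')-F(m)-\int f(\cdot,m)\,d\Delta=\int_0^1(1-r)\iint f'(x,m+r\Delta,y)\,d\Delta(x)\,d\Delta(y)\,dr, \tag{3.2}$$

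and likewise for $G$. The right side is $O(\|\Delta\|_*^2)$, where $\|\cdot\|_*$ is the norm dual to $\mathcal X$. Note that $\|\Delta\|_*\le W_1(m,m')$.

**Lemma 3.1 (Equilibria and Optimal Laws).**

*(a) Let $\mathfrak h=0$ and let $P$ be an equilibrium. Put $u(s,x)=-\beta^{-1}\log\int e^{-\beta\mathcal E_P}d\mathbb W_{s,x}$, with $\mathcal E_P$ integrated from time $s$. Then $u\in C^{1,2}$, $D^2u$ is bounded, and*

$$-\partial_su-\tfrac{\sigma^2}2\Delta u+\tfrac1{2\lambda}|Du|^2=f(x,P_s),\qquad u(T,x)=g(x,P_T). \tag{3.3}$$

*The feedback $-Du/\lambda$ is the unique optimal control of an agent facing $P$, and it generates $P$.*

*(b) Under A(iii), the sublevel sets of $\mathcal J$ are compact in $\mathcal P_1(\Omega)$, and every optimal law is an equilibr. If $\mathfrak h=0$, then $V=\min\mathcal J$, and optimal controls correspond bijectively to optimal laws.*

The proof is in Section 7.2.

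### 3.3 Contact Monotonicity

For $Z,z\in L^2$ with values in $\mathbb R^n$ and an independent copy $(\tilde Z,\tilde z)$, set

$$\mathcal K_k(Z,z)=\mathbb E\big[z\cdot D_xD_yk'(Z,\mathcal L(Z),\tilde Z)\,\tilde z\big].$$

Writing $m=\mathcal L(Z)$, we call the coupling $k$

- *Lasry–Lions monotone* if $\mathcal K_k(Z,z)\ge0$;
- *displacement monotone* if $\mathbb E[D_x^2k(Z,m)z\cdot z]+\mathcal K_k(Z,z)\ge0$;
- *contact monotone* if $\mathbb E[\mathbf 1_{K(k(\cdot,m))}(Z)\,D_x^2k(Z,m)z\cdot z]+\mathcal K_k(Z,z)\ge0$,

in each case for all $(Z,z)$. The first two are the usual differential forms [17]. The third is equivalent to (1.2), by conditioning $z$ on $Z$.

**Definition 3.2.** Take $t=0$. The pair $(f,g)$ satisfies $(C_\alpha)$ if, for all square-integrable $X$ in $\Omega$ and $\xi$ in $\mathcal H_0$, with $P=\mathcal L(X)$,

$$\mathbb E\big\langle Q^\alpha(\mathcal E_P)(X)\xi,\xi\big\rangle+\mathcal K(X,\xi)\ge0,\qquad\mathcal K(X,\xi):=\int\mathcal K_{k_s}(X_s,\xi_s)\,\ell_0(ds).$$

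The *threshold* is $\lambda^*=\inf\{\alpha\ge0:(C_\alpha)\text{ holds}\}$.

By A(i), $(C_\alpha)$ holds for large $\alpha$. The sets $K^\alpha$ decrease to $K^{\alpha'}$ as $\alpha\downarrow\alpha'$. Hence $(C_\alpha)$ holds exactly when $\alpha\ge\lambda^*$. The number $\lambda^*$ depends only on $f,g$ and $T$.

Condition $(C_\alpha)$ implies its analogue for each initial time $t$. Indeed, using only directions in $\mathcal H_t$ enlarges the contact set and leaves both quadratic forms unchanged on $\mathcal H_t$.

**Proposition 3.3 (Comparison with Earlier Conditions).**

*(a) If $f$ and $g$ are Lasry–Lions monotone, then $\lambda^*=0$.*

*(b) If $f+\frac{c'}2|x|^2$ and $g+\frac{c_T'}2|x|^2$ are displacement monotone, then $\lambda^*\le\lambda_0$.*

*(c) If $f=0$, then $(C_\alpha)$ holds if and only if $g+\frac\alpha{2T}|x|^2$ is contact monotone.*

**Proposition 3.4 (Couplings with Zero Threshold).** *We have $\lambda^*=0$ if and only if at least one of the following holds:*

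1. *$f$ and $g$ are Lasry–Lions monotone;*
2. *$f$ and $g$ are displacement monotone;*
3. *$f$ is Lasry–Lions monotone and convex in $x$, and $g$ is contact monotone.*

Both are proved in Section 7.2.

**Example 3.5.** Let $n=1$ and $F=0$. The following costs satisfy A(i)–A(iii) with $\lambda_0=0$.

(a) Take
$$G(m)=\frac12\int x^2dm+\frac14\Big(\frac12+\int\cos x\,dm\Big)^3,$$
and put $r=\frac12+\int\cos x\,dm$. Then $D_x^2g=1-\frac34r^2\cos x$ and $\mathcal K_g=\frac32r\,(\mathbb E[z\sin Z])^2$. If $r\ge0$, then $\mathcal K_g\ge0$. If $r<0$, then $D_x^2g\ge\frac{13}{16}$ and $\mathcal K_g\ge-\frac34\mathbb Ez^2$. So $\lambda^*=0$ for every $T$. However, Lasry–Lions monotonicity fails at $\delta_{3\pi/4}$, and $g(\cdot,\delta_0)$ is not convex.

(b) Both classical conditions can fail at the same measure. Let $b\ge0$ be smooth and supported in $[-1,1]$, with $\min b''<-1$. Let $\varphi\not\equiv0$ be smooth and supported in $[2,3]$. Put
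$$G(m)=\int\big(\tfrac12x^2+b\big)\,dm-\frac\kappa2\Big(\int\varphi\,dm\Big)^2,\qquad0<\kappa\big(\|\varphi\|_\infty\|\varphi''\|_\infty+\|\varphi'\|_\infty^2\big)\le1.$$
Here $g(\cdot,m)$ is never convex, and $\mathcal K_g=-\kappa(\mathbb E[z\varphi'(Z)])^2$. But $g-b$ is convex, so every point with $|x|>1$ is a contact point, and $D_x^2g\ge\kappa\|\varphi'\|_\infty^2$ there. Thus $\lambda^*=0$, whatever the height of $b$.

(c) Let $G(m)=\int h\,dm+\frac\kappa2\operatorname{Var}(m)$, where $h$ is smooth and Lipschitz with bounded $h''$. If $\kappa=0$, then $\lambda^*=0$. If $\kappa>0$, then $\mathcal K_g=-\kappa(\mathbb Ez)^2$. A small atom at a non-contact point violates $(C_\alpha)$, so $g+\frac{\alpha}{2T}x^2$ must be convex. Testing with Dirac masses then gives $h''+\alpha/T\ge0$, which is also sufficient. Hence $\lambda^*=T\sup(-h'')_+$ for every $\kappa>0$. For this sum of a Lasry–Lions monotone and a displacement monotone cost, the threshold of [6] is exact.

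## 4 Uniqueness and Regularity of the Equilibrium

### 4.1 The Fixed Point Map

Let $\mathcal B=C([0,T];\mathcal X)\times\mathcal X$, where the last component has index $*$. For $\phi\in\mathcal B$, put

$$\Psi_\phi(\omega)=\int\phi_s(\omega_s)\,\ell_t(ds),\qquad\mathcal E^\phi(\omega)=\int k_s(\omega_s,\delta_0)\,\ell_t(ds)+\Psi_\phi(\omega).$$

For $\theta\in[0,1]$, let $P^x$ be proportional to $e^{-\beta(\theta\mathcal E^\phi+\mathfrak h)}\mathbb W_{t,x}$. Let $P=\int P^xd\mu(x)$ and $m_s=P_s$, and define

$$\Phi(\phi)_s=k_s(\cdot,m_s)-k_s(\cdot,\delta_0).$$

At a fixed point of $\Phi$ we have $\mathcal E^\phi=\mathcal E_P$. For $\theta=1$, fixed points correspond bijectively to equilibria.

In this section $X$ is the canonical process. Constants $C$ are independent of $(\theta,t,x,\mu)$ and locally bounded in $\phi$. They are also *bounded over all fixed points*. This is because they depend on $\phi$ only through the constant in (2.2) and the Hessian bound for $k_s(\cdot,\delta_0)+\phi_s$, and at a fixed point this function is $k_s(\cdot,m_s)$.

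**Lemma 4.1 (Moment Bounds).** *For $\Psi$ as in Proposition 2.2, $\operatorname{Var}^x\Psi\le C\,\mathbb E^x|\nabla\Psi|_{\mathcal H}^2$. If $|\nabla\Psi|_{\mathcal H}\le1$, then $\mathbb E^x|\Psi-\mathbb E^x\Psi|^4\le C$. Moreover, $\mathbb E^x\|X\|^4\le C(1+|x|+\|\phi\|_{\mathcal B})^4$.*

Let $L_0^2=\{\Theta\in L^2(P):\mathbb E[\Theta|X_t]=0\}$. Define $\mathsf N:\mathcal B\to L_0^2$ and $\mathsf M:L_0^2\to\mathcal B$ by

$$\mathsf N\psi=\Psi_\psi-\mathbb E[\Psi_\psi|X_t],\qquad(\mathsf M\Theta)_s=\mathbb E\big[k_s'(\cdot,m_s,X_s)\,\Theta\big].$$

By Lemma 4.1 and A(i), both operators have norm at most $C$.

**Lemma 4.2 (Derivatives of $\Phi$).** *The map $\Phi$ is continuous in $(\phi,\theta,t,\mu)$. It has the jointly continuous derivatives*

$$D_\phi\Phi=-\theta\beta\,\mathsf M\mathsf N,\qquad\partial_\theta\Phi=-\beta\,\mathsf M\big(\mathcal E^\phi-\mathbb E[\mathcal E^\phi|X_t]\big).$$

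*Its derivative along $\mu+r(\mu'-\mu)$ is $\int\chi\,d(\mu'-\mu)$, where $\chi(y)_s=\mathbb E^y[k_s'(\cdot,m_s,X_s)]$. If $\mathfrak h=0$, then $y\mapsto\chi(y)\in\mathcal B$ is $C^2$. In that case $\chi,D_y\chi,D_y^2\chi$ are jointly continuous in all variables, and the last two are bounded by $C$.*

Both lemmas are proved in Section 7.3.

### 4.2 Stability and Uniqueness

**Proposition 4.3 (Uniform Stability).** *Let $\lambda>\lambda^*$. At every fixed point, $I-D_\phi\Phi$ is invertible, and the norm of its inverse is bounded independently of $(\theta,t,\mu)$ and of the fixed point.*

*Proof.* The case $\theta=0$ is trivial, so let $\theta>0$. Choose $\lambda_1$ with $\max(\lambda_0,\lambda^*)<\lambda_1<\lambda$. Put $Q=Q^{\lambda_1}(\theta\mathcal E_P)$ and $A=Q+\delta I$, with $\delta$ from Proposition 2.2. By A(i), $0\le Q\le BI$ for a constant $B$ depending only on the data. Hence $Q\le\frac B{B+\delta}A$.

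Fix $\Theta\in L_0^2$. For Lipschitz $\Psi\in C^1(\Omega)$, apply (2.3) on each fibre to get

$$|\mathbb E[\Psi\Theta]|^2\le\|\Theta\|_{L^2}^2\,\mathbb E\operatorname{Var}(\Psi|X_t)\le\beta^{-1}\|\Theta\|_{L^2}^2\,\mathbb E\langle A^{-1}\nabla\Psi,\nabla\Psi\rangle.$$

By the Riesz theorem there is $\xi\in L^2(P;\mathcal H_t)$ such that, for all these $\Psi$,

$$\mathbb E[\Psi\Theta]=\mathbb E\langle\nabla\Psi,\xi\rangle,\qquad\text{and}\qquad\beta\,\mathbb E\langle A\xi,\xi\rangle\le\|\Theta\|_{L^2}^2. \tag{4.1}$$

Thus the change of density $\Theta$ acts as the displacement $\xi$. Using the first identity once in each spatial variable of $k_s'$ gives

$$\langle\mathsf N\mathsf M\Theta,\Theta\rangle_{L^2}=\int\mathbb E\big[k_s'(X_s,m_s,\tilde X_s)\,\Theta\tilde\Theta\big]\,\ell_t(ds)=\mathcal K(X,\xi).$$

Since $Q=\theta Q^{\lambda_1/\theta}(\mathcal E_P)$ and $\lambda_1/\theta>\lambda^*$, condition $(C_{\lambda_1/\theta})$ and (4.1) yield

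$$\theta\beta\,\mathcal K(X,\xi)\ge-\beta\,\mathbb E\langle Q\xi,\xi\rangle\ge-\frac B{B+\delta}\|\Theta\|_{L^2}^2.$$

So $I+\theta\beta\mathsf N\mathsf M$ is coercive on $L_0^2$, with constant $\delta/(B+\delta)$. By the Lax–Milgram theorem, which needs no symmetry, it has a uniformly bounded inverse. Finally,

$$(I+\theta\beta\mathsf M\mathsf N)^{-1}=I-\theta\beta\,\mathsf M(I+\theta\beta\mathsf N\mathsf M)^{-1}\mathsf N.\qquad∎$$

**Theorem 4.4 (Existence and Uniqueness).** *Assume A(i), A(ii) and $\lambda>\lambda^*$. For every $\sigma>0$, every $(t,\mu)$ and every private cost, there is exactly one equilibrium. Under A(iii), it is the unique optimal law.*

*Proof.* By Proposition 4.3 and the implicit function theorem, every fixed point lies on a locally unique $C^1$ branch $\theta\mapsto\phi(\theta)$. Since $|\nabla\mathcal E^\phi|_{\mathcal H}\le C(1+\|X\|+\|\phi\|_{\mathcal B})$, Lemmas 4.1 and 4.2 give

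$$\|\phi'(\theta)\|_{\mathcal B}\le C\|\partial_\theta\Phi\|_{\mathcal B}\le C\big(1+M_2(\mu)^{1/2}+\|\phi(\theta)\|_{\mathcal B}\big),$$

with $C$ uniform along the branch. By Grönwall's inequality the branch is Lipschitz. It therefore has a limit at each end of its interval, and this limit is again a fixed point. So every branch extends to $[0,1]$.

At $\theta=0$ the map $\Phi$ does not depend on $\phi$, and has exactly one fixed point. By local uniqueness there is exactly one branch. The last assertion follows from Lemma 3.1(b). ∎

## 5 Bellman and Master Equations

Here $\mathfrak h=0$. Write $U'(t,x,\mu,y)=\frac{dU}{d\nu}(t,x,\mu)(y)$. The master equation is

$$\begin{cases}\displaystyle-\partial_tU-\frac{\sigma^2}2\Delta_xU+\frac{|D_xU|^2}{2\lambda}-\int\Big[\frac{\sigma^2}2\Delta_yU'-\frac1\lambda D_xU(t,y,\mu)\cdot D_yU'\Big]d\mu(y)=f(x,\mu),\\[4pt]U(T,x,\mu)=g(x,\mu).\end{cases} \tag{5.1}$$

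We call a solution *classical* if it has the following properties:

- $U$, $U'$ and all derivatives $\partial_tU$, $D_xU$, $D_x^2U$, $D_yU'$, $D_y^2U'$ are jointly continuous;
- $D_xU$ is Lipschitz in $(x,\mu)$ for $W_1$, uniformly in $t$;
- $D_yU'$ and $D_y^2U'$ are bounded in $y$, locally uniformly in $(t,x,\mu)$.

**Theorem 5.1 (Classical Well-Posedness).** *Assume A(i), A(ii) and $\lambda>\lambda^*$, and let $\sigma>0$.*

*(a) The master equation (5.1) has a unique classical solution $U$ on $[0,T]\times\mathbb R^n\times\mathcal P_2(\mathbb R^n)$.*

*(b) Under A(iii), the unique optimal control is the feedback $-D_xU/\lambda$. The value function is $C^1$ in time, has $\frac{dV}{d\nu}=U$, and satisfies the Bellman equation everywhere:*

$$-\partial_tV-\frac{\sigma^2}2\int\Delta_x\frac{dV}{d\nu}\,d\mu+\frac1{2\lambda}\int\Big|D_x\frac{dV}{d\nu}\Big|^2d\mu=F(\mu),\qquad V(T,\mu)=G(\mu). \tag{5.2}$$

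*Proof.* **Step 1. Derivatives in $x$ and $\mu$.** Let $\phi(t,\mu)$ be the fixed point at $\theta=1$, and put $\mathsf R=(I-D_\phi\Phi)^{-1}$. By Lemma 4.2, Proposition 4.3 and the implicit function theorem, $\phi$ is continuous and has the linear functional derivative $\mathsf R\chi(y)$. In particular, it is $W_1$-Lipschitz in $\mu$, uniformly in $t$. Define

$$U(t,x,\mu)=-\beta^{-1}\log\int e^{-\beta\mathcal E^{\phi(t,\mu)}}d\mathbb W_{t,x}.$$

Let $\partial_i$ denote differentiation along the constant path equal to the $i$-th unit vector. Then

$$\partial_{x_i}U=\mathbb E^x\partial_i\mathcal E^\phi,\qquad\partial_{x_ix_j}U=\mathbb E^x\partial_{ij}\mathcal E^\phi-\beta\operatorname{Cov}^x(\partial_i\mathcal E^\phi,\partial_j\mathcal E^\phi),$$

$$D_y^bU'=\mathbb E^x\,\Psi_{\mathsf RD_y^b\chi(y)}\qquad(b=0,1,2).$$

These expressions are jointly continuous. Lemmas 4.1 and 4.2 bound $D_x^2U$ and give the required bounds on $D_yU'$ and $D_y^2U'$.

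The derivative of $\mathbb E^x\partial_i\mathcal E^\phi$ in a direction $\psi\in\mathcal B$ is $\mathbb E^x\partial_i\Psi_\psi-\beta\operatorname{Cov}^x(\partial_i\mathcal E^\phi,\Psi_\psi)$. At fixed points its size is at most $C\|\psi\|_{\mathcal B}$. Thus $D_xU$ is Lipschitz in $\mu$.

**Step 2. The master equation.** Let $(m_s)$ be the equilibrium flow from $(t,\mu)$, and let $u$ be as in Lemma 3.1(a). By the Markov property and uniqueness, its restriction to $[s,T]$ is the equilibrium flow from $(s,m_s)$. Hence $U(s,x,m_s)=u(s,x)$, and

$$U(s,x,\mu)-U(t,x,\mu)=u(s,x)-u(t,x)-\int_0^1\!\!\int U'\big(s,x,\mu+r(m_s-\mu),y\big)\,d(m_s-\mu)(y)\,dr.$$

Apply Itô's formula in the variable $y$, divide by $s-t$, and let $s\downarrow t$. By (3.3) and Step 1, the right time derivative of $U$ exists and is given by (5.1). Both $U$ and this right derivative are continuous, so $U$ is $C^1$ in time.

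**Step 3. Uniqueness.** Let $\tilde U$ be a classical solution. Solve the Lipschitz McKean–Vlasov equation with drift $-D_x\tilde U/\lambda$ from $(t,\mu)$, and call its flow $\tilde m$. By the chain rule used in Step 2, $\tilde U(s,x,\tilde m_s)$ solves (3.3) along $\tilde m$, and it has bounded Hessian. The verification argument shows that it is the value function of an agent facing $\tilde m$, and that the resulting law is an equilibrium. Theorem 4.4 gives $\tilde U=U$.

**Step 4. The Bellman equation.** Use the kernel $(P^x)$ that is optimal for $\mu$ as a competitor for $\mu'$. Its marginals are $W_1$-Lipschitz in $x$, since its drift is Lipschitz. Also $U=\beta^{-1}\operatorname{Ent}(P^x|\mathbb W_{t,x})+\mathbb E^x\mathcal E_P$. By (3.2),

$$V(t,\mu')\le V(t,\mu)+\int U(t,x,\mu)\,d(\mu'-\mu)(x)+CW_1(\mu,\mu')^2.$$

Exchanging $\mu$ and $\mu'$ and using Step 1 shows that $\frac{dV}{d\nu}=U$. The formula $V=\int U\,d\mu+\mathcal F(P)-\int\mathcal E_P\,dP$ shows that $V$ is continuous in $t$. The flow property gives

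$$V(t,\mu)=\int_t^s\Big[\frac1{2\lambda}\int|Du(r,\cdot)|^2dm_r+F(m_r)\Big]dr+V(s,m_s).$$

The argument of Step 2 now gives (5.2). The statement about the optimal control follows from Lemma 3.1 and Theorem 4.4. ∎

**Remark 5.2.** By Proposition 3.3, within our assumptions this single theorem covers Lasry–Lions monotone couplings and displacement semi-monotone couplings satisfying (1.1). In the latter case, the master equation needs no inequality beyond (1.1).

## 6 Necessity of Contact Monotonicity

Throughout this section A(i)–A(iii) hold.

### 6.1 A Configuration without Noise

For laws on $H^1$ paths, the noiseless cost and its first variation are

$$\Gamma(P)=\mathcal F(P)+\frac\lambda2\int|\omega|_{\mathcal H}^2\,dP,\qquad\gamma_P(\omega)=\mathcal E_P(\omega)+\frac\lambda2|\omega|_{\mathcal H}^2,$$

where $|\omega|_{\mathcal H}^2=\int|\dot\omega|^2ds$ and $t=0$. Given finitely many weights $q_i>0$ with sum one, and compact line segments $S_i\subset H^1$, possibly reduced to points, define on $\prod_i S_i$

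$$e(a)=\min\Big\{\Gamma\Big(\sum_iq_i\pi_i\Big):\ \pi_i\in\mathcal P(S_i)\text{ has barycentre }a_i\Big\}.$$

**Proposition 6.1.** *If $\lambda<\lambda^*$, the weights, the segments and points $a^\pm$ can be chosen so that*

$$e(a^+)+e(a^-)<2e(a^0),\qquad a^0=\tfrac12(a^++a^-). \tag{6.1}$$

*The paths can be taken piecewise linear on a common grid, with all paths of $S_i$ starting at one point $x_i$, and with the $x_i$ distinct.*

*If $F=0$, then (6.1) also holds for suitable segments in $\mathbb R^n$, with $\Gamma(m)=G(m)+\frac\lambda{2T}M_2(m)$.*

The proof is in Section 7.4.

### 6.2 Failure of Uniqueness and Differentiability

**Theorem 6.2 (Sharpness of the Threshold).** *Assume A(i)–A(iii) and $\lambda<\lambda^*$. There is a finitely supported $\mu$ with the following property. For every sufficiently small $\sigma>0$, some private cost gives at least two optimal laws from $(0,\mu)$.*

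*Proof.* Take the configuration of Proposition 6.1, and let $\mu=\sum q_i\delta_{x_i}$. Let $\mathsf r(\omega)$ be the vector of values of $\omega$ at the positive grid times. We identify $a_i\in S_i$ with $\mathsf r(a_i)$. Write $d_i(\omega)$ for the distance in $\Omega$ from $\omega$ to $S_i$. Below, each $\pi_i$ starts at $x_i$ and is subject to $\int\mathsf r\,d\pi_i=a_i$.

**Step 1. Penalisation.** Let $e^\Lambda(a)$ be the infimum of $\Gamma(\sum q_i\pi_i)+\Lambda\sum q_i\int d_i\,d\pi_i$ over laws on $H^1$. On $\prod S_i$ we have $e^\Lambda\le e$. We claim that $e^\Lambda\to e$ there as $\Lambda\to\infty$.

By A(iii) and $\lambda>\lambda_0$, near-minimisers have bounded mean kinetic energy. A subsequence therefore converges in $\mathcal P_1(\Omega)$. The limits are supported on the $S_i$ and have barycentres $a_i$.

Moreover, $\Gamma$ is lower semicontinuous along this subsequence. Indeed, with $\mathcal E^0$ as in Section 4 for $\phi=0$, the function $\mathcal E^0+\frac\lambda2|\cdot|_{\mathcal H}^2$ is lower semicontinuous and bounded below on each fibre. The remaining part $\mathcal F(P)-\int\mathcal E^0dP$ is $W_1$-continuous by (3.1). This proves the claim. Fix $\Lambda$ so that $e^\Lambda$ satisfies (6.1).

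**Step 2. Small noise.** For arbitrary vectors $a=(a_i)$, put

$$e_\sigma(a)=\inf\Big\{\mathcal F\Big(\sum q_i\pi_i\Big)+\sum q_i\Big[\beta^{-1}\operatorname{Ent}(\pi_i|\mathbb W_{0,x_i})+\Lambda\int d_i\,d\pi_i\Big]\Big\}.$$

We show that $e_\sigma(a)\to e^\Lambda(a)$ as $\sigma\to0$.

For the upper bound, take a competitor $Y_i\sim\pi_i$ for $e^\Lambda$, independent of $w$. Use the laws of $Y_i+\sigma w$ and (2.1).

For the lower bound, represent a near-minimiser for $e_\sigma$ as the laws of $Y_i+\sigma w$, with equality in (2.1). By A(iii), $\mathbb E|Y_i|_{\mathcal H}^2$ is bounded uniformly for small $\sigma$. Removing $\sigma w$ preserves the constraints and changes the other terms by $O(\sigma)$.

Thus $e_\sigma$ satisfies (6.1) for all small $\sigma$.

**Step 3. A linear perturbation.** By Lemma 3.1(b) and the coercivity in its proof, $e_\sigma$ is finite, lower semicontinuous and superlinear, and its defining infimum is attained. As it is not convex, there is $a$ with $e_\sigma^{**}(a)<e_\sigma(a)$.

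By Carathéodory's theorem and superlinearity, $e_\sigma^{**}(a)=\sum\alpha_je_\sigma(a^j)$ for a finite convex combination $a=\sum\alpha_ja^j$ with positive weights. It involves at least two distinct points. If $p\in\partial e_\sigma^{**}(a)$, each $a^j$ minimises $e_\sigma-p\cdot(\cdot)$.

Choose continuous, compactly supported $\varrho_i\ge0$ with $\varrho_i(x_j)=\delta_{ij}$. Then

$$\mathfrak h(\omega)=\sum_i\varrho_i(\omega_0)\big[\Lambda d_i(\omega)-q_i^{-1}p_i\cdot\mathsf r(\omega)\big]$$

is a private cost. The minimisers defining $e_\sigma(a^j)$ give at least two distinct optimal laws for it. ∎

For terminal interactions no path dependence is needed. Let $F=0$. Let $\mathscr C$ be the class of smooth convex functions on $\mathbb R^{n+1}$ whose derivatives of every positive order are bounded. For $h\in\mathscr C$, let $V^h$ be the value function in $\mathbb R^{n+1}$ with terminal cost

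$$m\longmapsto G(\text{marginal of }m\text{ on }\mathbb R^n)+\int h\,dm.$$

**Theorem 6.3 (Markovian Characterisation).** *Assume A(i)–A(iii) and $F=0$.*

*(a) If $\lambda>\lambda^*$, the conclusions of Theorem 5.1 hold for $V^h$, for every $h\in\mathscr C$ and every $\sigma>0$.*

*(b) If $\lambda<\lambda^*$, there are $h\in\mathscr C$ and weights $q_i$ such that, for every sufficiently small $\sigma>0$, the function $(y_i)\mapsto V^h(0,\sum q_i\delta_{y_i})$ fails to be differentiable at some point. At that initial law there are at least two optimal controls.*

*Proof.* (a) Adding a coordinate and a convex function preserves contact points and increases the Hessian. By Proposition 3.3(c), the enlarged problem has threshold at most $\lambda^*$. It satisfies A(i)–A(iii), so Theorem 5.1 applies.

(b) Take segments $S_1,\dots,S_M\subset\mathbb R^n$ from Proposition 6.1. As in Step 1 above, choose $\Lambda$ such that the penalised function $e^\Lambda$, now defined on laws on $\mathbb R^n$, satisfies (6.1). With $\Lambda'=\Lambda\operatorname{diam}\bigcup S_i$, put

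$$h_0(x,z)=\max_{1\le i\le M}\big\{\Lambda\operatorname{dist}(x,S_i)+\Lambda'(2iz-i^2)\big\}.$$

This function is convex and Lipschitz. At $z=i$ the maximum is attained by the $i$-th term.

For laws $\pi_i$ on $\mathbb R^{n+1}$ with means $\hat a_i$ and first marginals $\pi_i^{(1)}$, define

$$\hat e_\sigma(\hat a)=\inf\Big\{G\Big(\sum q_i\pi_i^{(1)}\Big)+\sum q_i\Big[\int h\,d\pi_i+\beta^{-1}\operatorname{Ent}\big(\pi_i|N(0,\sigma^2TI)\big)\Big]\Big\}.$$

For $\sigma=0$, replace the entropy term by $\frac\lambda{2T}M_2(\pi_i)$.

Take $h=h_0$ and $\hat a_i=(a_i,i)$. Bound $h_0$ below by its $i$-th term and apply Jensen's inequality in $z$. Equality is obtained by taking $z\equiv i$, so

$$\hat e_0(\hat a)=e^\Lambda(a)+\Big(\Lambda'+\frac\lambda{2T}\Big)\sum q_i\,i^2.$$

Thus $\hat e_0$ violates midpoint convexity. This remains true for a sufficiently fine mollification $h\in\mathscr C$ of $h_0$. By the argument of Step 2, it then holds for $\hat e_\sigma$ whenever $\sigma$ is small.

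When $F=0$, the entropy in $\mathcal J$ is minimised by using Brownian bridges between the initial and terminal positions. Shifting the mean of the Gaussian gives

$$V^h\Big(0,\sum q_i\delta_{y_i}\Big)=\frac\lambda{2T}\sum q_i|y_i|^2+\min_{\hat a}\Big\{\hat e_\sigma(\hat a)-\frac\lambda T\sum q_i\,y_i\cdot\hat a_i\Big\}.$$

By convexity of the entropy, this also holds when some $y_i$ coincide. Step 3 provides $(y_i)$ at which two different $\hat a$ are minimisers. A minimum of affine functions is not differentiable where two different slopes are active.

Finally, strict convexity of the entropy forces types with the same $y_i$ to have the same $\pi_i$ at a minimum. So the two minimisers give distinct optimal laws, and hence distinct optimal controls by Lemma 3.1(b). ∎

Combining Theorems 4.4, 6.2 and 6.3 with Propositions 3.3 and 3.4 gives the global form of the result.

**Corollary 6.4.** *Assume A(i)–A(iii) with $c'=c_T'=0$. The optimal law is unique for all $T,\lambda,\sigma>0$, all initial laws and all private costs if and only if $(f,g)$ belongs to one of the three classes of Proposition 3.4.*

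*If $F=0$, then $V^h$ is a classical solution, in the sense of Theorem 5.1(b), for all $T,\lambda,\sigma>0$ and all $h\in\mathscr C$ if and only if (1.2) holds.*

## 7 Appendix

### 7.1 Proof of Statements in Section 2

*Proof of Proposition 2.2.* By (2.2), $-\mathcal E$ is bounded above by half a quadratic form of norm at most $\lambda_0$ on $\mathcal H_t$, plus a term of linear growth. Since $\beta\sigma^2\lambda_0<1$, the weight $e^{-\beta(\mathcal E+\mathfrak h)}$ lies in $L^q(\mathbb W_{t,x})$ for some $q>1$, locally uniformly in the parameters. So $P^x$ is well defined and has all moments.

Integrating (2.2) gives, with $L'=L(T+1)\sqrt T$,

$$\mathcal E(\omega+\zeta)\ge\mathcal E(\omega)+\langle\nabla\mathcal E(\omega),\zeta\rangle-\tfrac{\lambda_0}2|\zeta|_{\mathcal H}^2-L'|\zeta|_{\mathcal H}. \tag{7.1}$$

Take an orthonormal basis $(\mathsf e_j)$ of $\mathcal H_t$. Under $\mathbb W_{t,x}$, write $\omega=\omega^N+\sum_{j\le N}z_j\mathsf e_j$, with $z\sim N(0,\sigma^2I)$ independent of $\omega^N$. Under $P^x$, the conditional law of $z$ given $\omega^N$ is the measure of Lemma 2.1 for

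$$W(z)=\mathcal E(\omega)+\tfrac{\lambda_1}2|z|^2,\qquad R(z)=\mathfrak h(\omega)+\tfrac{\lambda-\lambda_1}2|z|^2.$$

By (7.1), that lemma applies with $a=\lambda_1-\lambda_0$, $\varepsilon=\lambda-\lambda_1$ and the constant $L'$.

If $\omega\in K^{\lambda_1}(\mathcal E)$, then $z\in K(W)$. Hence $\mathbf 1_{K(W)}D^2W$ dominates the compression of $Q^{\lambda_1}(\mathcal E)$ to the span of $\mathsf e_1,\dots,\mathsf e_N$. The identity $\langle A^{-1}p,p\rangle=\sup_\zeta\{2\langle p,\zeta\rangle-\langle A\zeta,\zeta\rangle\}$ then shows that $\beta\,\mathbb E^x\operatorname{Var}(\Psi|\omega^N)$ is at most the right side of (2.3).

The tail $\sigma$-field of $(z_j)$ is trivial under $\mathbb W_{t,x}$, and hence under the equivalent measure $P^x$. By reverse martingale convergence, $\mathbb E^x\operatorname{Var}(\Psi|\omega^N)\to\operatorname{Var}^x\Psi$. ∎

### 7.2 Proof of Statements in Section 3

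*Proof of Lemma 3.1.* (a) Differentiating under the integral gives

$$\partial_{ij}u=\mathbb E^x\partial_{ij}\mathcal E_P-\beta\operatorname{Cov}^x(\partial_i\mathcal E_P,\partial_j\mathcal E_P).$$

This is bounded by Proposition 2.2, because $\partial_i\mathcal E_P$ is Lipschitz. The Feynman–Kac formula for $e^{-\beta u}$ gives (3.3). Girsanov's theorem identifies $P^x$ as the law generated by the Lipschitz drift $-Du/\lambda$, with equality in (2.1). By Itô's formula, the cost of any control exceeds $u$ by $\frac\lambda2\mathbb E\int|v+Du/\lambda|^2ds$.

(b) Represent $P$ with equality in (2.1). By A(iii), $\lambda>\lambda_0$ and Young's inequality, $\mathcal J(P)\ge\epsilon\,\mathbb E\int|v|^2ds-C$ for some $\epsilon>0$. Sublevel sets therefore have bounded entropy and bounded second moments, so they are relatively compact in $\mathcal P_1(\Omega)$.

Let $\widehat P$ be the Gibbs law for $\mathcal E^0+\mathfrak h$ with initial law $\mu$. Up to a constant,

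$$\mathcal J(P)=\beta^{-1}\operatorname{Ent}(P|\widehat P)+\Big[\mathcal F(P)-\int\mathcal E^0dP\Big].$$

The bracket is $W_1$-continuous by (3.1). So $\mathcal J$ is lower semicontinuous and its sublevel sets are compact.

Let $P$ be a minimiser. Perturb it along $P+r(P'-P)$ and use convexity of the entropy. This shows that $P$ minimises $\beta^{-1}\operatorname{Ent}(P'|\mathbb W_{t,\mu})+\int(\mathcal E_P+\mathfrak h)\,dP'$, so it is an equilibrium.

If $\mathfrak h=0$, then (2.1) and part (a) give $V=\min\mathcal J$. The law of an optimal control is then optimal, with equality in (2.1). Such a control is optimal for an agent facing that law, so it is the feedback of part (a). ∎

*Proof of Proposition 3.3.* Part (a) follows from $Q^0\ge0$.

For (b), a displacement monotone coupling is convex in $x$. To see this, give $Z$ an atom of mass $\epsilon$ at $x$ and support $z$ on that atom. The Hessian term has order $\epsilon$, while $\mathcal K_k=O(\epsilon^2)$. It follows that every path belongs to $K^{\lambda_0}$. Integrating the displacement inequalities against $\ell_0$ gives $(C_{\lambda_0})$.

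For (c), use $|\zeta|_{\mathcal H}^2\ge|\zeta_T|^2/T$, with equality for linear $\zeta$. This shows that $\omega\in K^\alpha(\mathcal E_P)$ exactly when $\omega_T\in K(g(\cdot,P_T)+\frac\alpha{2T}|\cdot|^2)$. It also shows that linear $\xi$ suffice in $(C_\alpha)$. ∎

*Proof of Proposition 3.4.* Cases 1 and 2 are sufficient by Proposition 3.3.

Suppose that $f$ is convex in $x$. Then

$$\omega\in K^0(\mathcal E_P)\iff\omega_T\in K(g(\cdot,P_T)). \tag{7.2}$$

Convexity gives one direction, and variations concentrated near $T$ give the other. Sufficiency of case 3 follows from (7.2).

Now assume $(C_0)$. Fix $(Z,z)$, and let $A$ be an independent event of small positive probability. Given $m$ and $y$, let $Z'$ equal $y$ on $A$ and have conditional law $m$ off $A$. Below, $b$ denotes a scalar $H^1$ function with $b(0)=0$.

Suppose first that $f$ is not convex in $x$, so some $D_x^2f(y,m)$ has a negative eigenvalue. Let $X$ equal $Z'$ on $[0,T/3]$, equal $Z$ on $[2T/3,T]$, and be linear in between. On $A$ the path is not a contact path. For $\xi=\mathbf 1_Azb$, with $b$ supported in $[2T/3,T]$, condition $(C_0)$ reads

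$$\mathbb P(A)^2\Big[\mathcal K_f(Z,z)\int b^2ds+\mathcal K_g(Z,z)\,b(T)^2\Big]\ge0.$$

Varying $b$ gives case 1.

Suppose next that $f$ is convex in $x$. Take $X\equiv Z$ and $\xi=zb$, and use (7.2). Concentrating $b$ near $T$ shows that $g$ is contact monotone. If $g$ is always convex in $x$, this is displacement monotonicity of $g$. Taking $b(T)=0$ then gives displacement monotonicity of $f$, which is case 2.

Otherwise choose $y\notin K(g(\cdot,m))$. Let $X=Z$ on $[0,T/2]$, and let it move linearly to $X_T=Z'$. On $A$ the path is not a contact path. Taking $\xi=\mathbf 1_Azb$ with $b$ supported in $(0,T/2)$ gives $\mathcal K_f\ge0$, which is case 3. ∎

### 7.3 Proof of Statements in Section 4

*Proof of Lemma 4.1.* The functions $\theta(k_s(\cdot,\delta_0)+\phi_s)$ satisfy (2.2) with $L=c+2\|\phi\|_{\mathcal B}$, and with $L=c$ at a fixed point. Proposition 2.2 gives the variance bound. Applying it to $(\Psi-\mathbb E^x\Psi)^2$ gives the fourth moment bound.

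Let $\bar X=\mathbb E^xX$. The centred increments satisfy $\mathbb E^x|(X-\bar X)_s-(X-\bar X)_r|^4\le C|s-r|^2$. By Kolmogorov's criterion, $\mathbb E^x\|X-\bar X\|^4\le C$.

Gaussian integration by parts shows that $\zeta=\bar X-x$ belongs to $\mathcal H_t$, and that $|\lambda\zeta+\theta\,\mathbb E^x\nabla\mathcal E^\phi(X)|_{\mathcal H}\le C$. Here the constant accounts for the Lipschitz function $\mathfrak h$. As $\nabla\mathcal E^\phi$ is Lipschitz, we may replace $X$ by $\bar X$. Pair with $\zeta$, and use (7.1) at both $x$ and $x+\zeta$. This gives

$$(\lambda-\lambda_0)|\zeta|_{\mathcal H}\le C+|\nabla\mathcal E^\phi(x)|_{\mathcal H}\le C(1+|x|+\|\phi\|_{\mathcal B}).\qquad∎$$

*Proof of Lemma 4.2.* Write $\mathbb E^xA=\mathbb E[\varrho\,A(X^{t,x})]$ on a fixed Wiener space, where $\varrho$ is the normalised Gibbs weight. By the first paragraph of Section 7.1, $\varrho$ is continuous in $(\phi,\theta,t,x)$ with values in some $L^q$, $q>1$, and we may differentiate under the expectation. Thus

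$$D_\phi\mathbb E^xA\,[\psi]=-\theta\beta\operatorname{Cov}^x(A,\Psi_\psi),\qquad\partial_\theta\mathbb E^xA=-\beta\operatorname{Cov}^x(A,\mathcal E^\phi). \tag{7.3}$$

If $\mathfrak h=0$, write $\mathcal E=\theta\beta\mathcal E^\phi$. Then

$$\begin{aligned}\partial_{x_i}\mathbb E^xA={}&\mathbb E^x\partial_iA-\operatorname{Cov}^x(A,\partial_i\mathcal E),\\ \partial_{x_ix_j}\mathbb E^xA={}&\mathbb E^x\partial_{ij}A-\operatorname{Cov}^x(\partial_iA,\partial_j\mathcal E)-\operatorname{Cov}^x(\partial_jA,\partial_i\mathcal E)\\&-\operatorname{Cov}^x(A,\partial_{ij}\mathcal E)+\operatorname{Cum}^x(A,\partial_i\mathcal E,\partial_j\mathcal E),\end{aligned} \tag{7.4}$$

where $\operatorname{Cum}$ is the joint third central moment.

We use these formulae for the family $A(\omega)=D_x^ak_s'(x',m,\omega_s)$, with $a\in\{1,2\}$ and arbitrary $x',s$. By A(i), the functions $A,\partial_iA,\partial_{ij}A$ are uniformly Lipschitz in $\omega$, the last two are bounded, and $A(0)=0$. Replacing $m$ by $m'$ changes them by at most $CW_1(m,m')(1+\|\omega\|)$.

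Also, $\partial_i\mathcal E$ is Lipschitz and $\partial_{ij}\mathcal E$ is bounded. Lemma 4.1 therefore bounds (7.4) and the first expression in (7.3), for $\|\psi\|_{\mathcal B}\le1$. It bounds the second expression in (7.3) by $C(1+|x|+\|\phi\|_{\mathcal B})$.

By Hölder's inequality, all these expressions are continuous in $(\phi,\theta,t,x,m)$, uniformly in $x'$, $s$ and $\|\psi\|_{\mathcal B}\le1$. Since they grow at most linearly in $x$, their integrals against $\mu$ are continuous in the same uniform sense, and also in $\mu\in\mathcal P_2$.

The same reasoning applies to $A=\varphi(\omega_s)$ with $\varphi\in C^1$ and $|D\varphi|\le1$. It shows that $(m_s)$ is continuous in all parameters for the distance $\sup_sW_1$. By (7.3), it is locally Lipschitz in $(\phi,\theta)$, and it is affine in $\mu$. The quadratic remainder in (3.1) is therefore negligible. This gives the stated derivatives and their continuity in operator norm. The assertions about $\chi$ follow from (7.4). ∎

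### 7.4 Proof of Statements in Section 6

*Proof of Proposition 6.1.*

**Step 1. Reduction to finitely many paths.** Choose $(X,\xi)$ violating $(C_\lambda)$. Approximate it, in $L^2$ and almost surely, by simple random variables with piecewise linear values.

The contact condition is closed under joint convergence of the path and the law, and $\lambda I+\nabla^2\mathcal E_P\ge0$ at contact paths. So the first integrand in $(C_\lambda)$ is upper semicontinuous. By Fatou's lemma the violation persists.

We obtain $P=\sum q_i\delta_{\omega_i}$ and $\xi_i\in\mathcal H_0$ such that

$$\sum_{i\in I}q_i\langle\nabla^2\gamma_P(\omega_i)\xi_i,\xi_i\rangle+\mathcal K(X,\xi)<0, \tag{7.5}$$

where $I$ indexes the contact paths. For $i\in I$, the function $\gamma_P$ lies above its tangent plane at $\omega_i$, on $\omega_i+\mathcal H_0$.

**Step 2. A chord from each non-contact path.** Let $j\notin I$. There is a piecewise linear $\zeta\in\mathcal H_0$ for which

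$$\mathsf s(r)=\frac{\gamma_P(\omega_j+r\zeta)-\gamma_P(\omega_j)}r$$

satisfies $\mathsf s(1)<\mathsf s(0+)$. By Sard's theorem, choose a regular value of $\mathsf s$ strictly between these two numbers. Let $r_j$ be the first point where it is attained, and put $\omega_j'=\omega_j+r_j\zeta$.

In the interior of $[\omega_j,\omega_j']$, the function $\gamma_P$ lies strictly above its chord, and it meets the chord transversally at both ends. Parametrising the segment by $r\in[0,1]$, we get

$$\gamma_P-\text{chord}\ \ge\ \epsilon\min(r,1-r) \tag{7.6}$$

for some $\epsilon>0$. With a smaller $\epsilon$, this persists under small changes of the endpoints and small $W_1$-changes of $P$.

Fix $\kappa>0$ so small that two things hold. First, (7.6) holds on the segments $[\omega_j\pm\kappa\xi_j,\omega_j']$. Second, (7.5) remains true when, in $\mathcal K$, each derivative at $\omega_j$ along $\xi_j$ with $j\notin I$ is replaced by the central difference quotient of step $\kappa$. Call the resulting left side $-\eta$, so $\eta>0$. Constants below may depend on $\kappa$.

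**Step 3. Three configurations.** Let $0<\rho<\kappa/2$. We define types and three states, labelled $+$, $-$ and $0$.

For $i\in I$, use one type of weight $q_i$ on the segment $\omega_i+[-\rho,\rho]\xi_i$. It sits at $\omega_i\pm\rho\xi_i$ in the states $\pm$, and at $\omega_i$ in the state $0$.

For $j\notin I$, use three types. The first has weight $q_j(1-2\rho/\kappa)$ and is fixed at $\omega_j$. The other two, called chord types, each have weight $q_j\rho/\kappa$:

| Segment | State $+$ | State $-$ | State $0$ |
|---|---|---|---|
| $[\omega_j+\kappa\xi_j,\ \omega_j']$ | at $\omega_j+\kappa\xi_j$ | at $\omega_j'$ | half at each end |
| $[\omega_j-\kappa\xi_j,\ \omega_j']$ | at $\omega_j'$ | at $\omega_j-\kappa\xi_j$ | half at each end |

Let $\Pi^\pm,\Pi^0$ be the total laws, and let $a^\pm,a^0$ be the vectors of barycentres. Then $a^0=\frac12(a^++a^-)$ and $W_1(\Pi^0,P)\le C\rho$.

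The total mass that the two chord types place at $\omega_j'$ is the same in all three states. Their contribution to $\Pi^\pm-\Pi^0$ is therefore

$$\pm\rho\,q_j\,\frac{\delta_{\omega_j+\kappa\xi_j}-\delta_{\omega_j-\kappa\xi_j}}{2\kappa}.$$

Expand $\Gamma$ about $\Pi^0$ by (3.2), and add the two expansions. The linear terms of the chord types cancel, and we obtain

$$e(a^+)+e(a^-)\le\Gamma(\Pi^+)+\Gamma(\Pi^-)=2\Gamma(\Pi^0)-\eta\rho^2+o(\rho^2). \tag{7.7}$$

**Step 4. The middle configuration is almost optimal.** Let $\Pi$ be any competitor for $e(a^0)$. Let $D$ be the sum, over the chord types, of their weight times the mean of $\min(r,1-r)$. Then $D\le C\rho$.

For a chord type, round $r$ to the nearest endpoint. Since the barycentre is the midpoint, the resulting imbalance between the two endpoints is at most the mean of $\min(r,1-r)$. For $i\in I$, the barycentre constraint cancels the first-order Taylor term of any test function. Hence

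$$\sup_s\|\Pi_s-\Pi_s^0\|_*\le C(D+\rho^2).$$

Now consider $\int\gamma_{\Pi^0}\,d(\Pi-\Pi^0)$. By (7.6), the chord types contribute at least $\epsilon D$. For $i\in I$, the contribution of $\gamma_P$ is nonnegative, because $\omega_i$ is a contact path. Replacing $\gamma_P$ by $\gamma_{\Pi^0}$ changes it by $O(\rho^3)$, by (3.1). So (3.2) gives, for small $\rho$,

$$\Gamma(\Pi)-\Gamma(\Pi^0)\ge\epsilon D-C\rho^3-C(D+\rho^2)^2\ge-C\rho^3.$$

Thus $e(a^0)\ge\Gamma(\Pi^0)-C\rho^3$. Together with (7.7), this proves (6.1) for small $\rho$. Translating the segments by small constant vectors makes their initial points distinct and preserves (6.1).

If $F=0$, then $g+\frac\lambda{2T}|x|^2$ is not contact monotone, by Proposition 3.3(c). Steps 1–4 apply unchanged with points of $\mathbb R^n$ in place of paths and $\gamma_m=g(\cdot,m)+\frac\lambda{2T}|\cdot|^2$. ∎
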